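# How Hard Is Local Optimality in Concurrent Parity Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordais, Bouyer and Le Roux proved that both players have positional optimal strategies in every finite concurrent parity game whose game forms are *positionally optimizable*. We show that this local condition is complete for the universal theory of the reals. It is coNP-complete for every fixed number of outcomes from four on, and P-complete for three. The lower bounds hold for deterministic game forms. We also show that the transfer from local to global optimality has no rational counterpart. For every $m\ge1$, there are two deterministic game forms that ensure positional optimal strategies in all rational games with at most $m$ concurrent states, but not with $m+1$.

## 1 Introduction

In a concurrent game on a finite graph, two players choose actions simultaneously, and the pair of actions determines a distribution over successor states. Under a parity objective, Player A maximizes the probability that the largest color seen infinitely often is even, and Player B minimizes it. Such games have values [17]. Turn-based ones also have positional optimal strategies [11, 23], whereas a concurrent reachability game may have no optimal strategy at all [16].

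Bordais, Bouyer and Le Roux traced this difference to the *game forms*, the tables that describe the interaction at each state [6, 7, 8, 9]. An *environment* for a game form tells, for each outcome, whether it loops back with some color or stops the game with some real value. The game form is *positionally optimizable* if both players have positional optimal strategies in every environment. The main theorem of [9] says that finite parity games built from such game forms have positional optimal strategies for both players.

To use this theorem, one must recognize these game forms. For deterministic ones, [9, Proposition 58] gives a sentence over the reals with quantifier prefix $\forall\exists$. To our knowledge, no lower bound was known. There was room to hope for a much simpler criterion. All game forms with two outcomes qualify, and so do the determined game forms of [6], whose recognition is a monotone duality problem and takes quasi-polynomial time [14]. Our first result settles the complexity.

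**Theorem 1.** *For game forms with rational probabilities, the complexity of deciding positional optimizability is as in Table 1. The lower bounds hold for deterministic game forms.*

| Number of outcomes | Complexity |
|---|---|
| at most 2 | always true [9] |
| at most 3 | P-complete |
| at most $k$, for any fixed $k\ge4$ | coNP-complete |
| unrestricted | $\forall\mathbb R$-complete |

*Table 1: Deciding whether a game form is positionally optimizable.*

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements. The precise statement, Theorem 10, also covers each positive level of the hierarchy of [9], which bounds the number of colors. Each step of that hierarchy is $\forall\mathbb R$-hard by itself (Theorem 11). The same table holds for the reach-maximizable game forms of [7] (Corollary 23).

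Games met in verification have rational probabilities. For them, one could hope to check only rational environments, or at least only rational games with boundedly many concurrent states. Our second result excludes this unconditionally.

**Theorem 2.** *For every $m\ge1$ there are two deterministic game forms with the following property. Consider the finite parity games made of these game forms and of any number of turn-based states with rational probabilities. In all those with at most $m$ concurrent states, both players have positional optimal strategies. In one with $m+1$ concurrent states, Player A has no optimal strategy.*

It is known that rational games can have irrational values, even with a single non-absorbing state [19, 3]. What Theorem 2 needs in addition is a game form that fails *only* at prescribed irrational values.

Both theorems rest on one construction, which turns a system of bilinear inequalities into a game form whose bad environments encode the solutions. Subsection 5.1 gives an overview.

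## 2 Preliminaries and Game Forms

We write $\mathcal D(S)$ for the distributions on a finite set $S$, and $\delta_s$ for the point mass at $s$. For $f:S\to\mathbb R$ and $\mu\in\mathcal D(S)$, we write $f(\mu)$ for the expectation of $f$. Colors will be the only exception (Definition 6).

**Definition 3 (Game form).** A *game form* $\mathcal F$ consists of non-empty finite sets of rows (Player A's actions), columns (Player B's actions) and outcomes $O$, with an entry $\varrho(a,b)\in\mathcal D(O)$ for each row $a$ and column $b$. A *GF-strategy* is a distribution over a player's actions, and $\varrho$ extends bilinearly to GF-strategies. The game form is *deterministic* if all entries are point masses, and *turn-based* if one player has a single action. For $w:O\to\mathbb R$, we write $\langle\mathcal F,w\rangle$ for the matrix game with entries $w(\varrho(a,b))$, in which Player A maximizes.

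A *parity game* has finitely many states. Each has a color in $\mathbb N$ and a game form whose outcomes are mapped to states. A state is *concurrent* if its game form is not turn-based. We also allow *stopping states*, which end the play with a payoff in $[0,1]$. A strategy maps finite sequences of states to GF-strategies. It is *positional* if it depends only on the last state, and *optimal* if it guarantees the value from every state. We use three standard facts.

- **(F1)** The value of a state is the value of the matrix game in which each outcome is replaced by the value of the state it leads to.
- **(F2)** Turning some states into stopping states that pay their values changes no value [9, Appendix D.6].
- **(F3)** Turn-based games, and in particular Markov decision processes, have deterministic positional optimal strategies [11, 23].

**Definition 4 (Environment, positional optimizability [9]).** An *environment* is a triple $E=\langle c,e,p\rangle$ with $c\le e$ in $\mathbb N$. The map $p$ declares each outcome either *stopping*, with a value $p(o)\in[0,1]$, or *looping*, with a color $p(o)\in\{0,\dots,e\}$. The game $\mathcal G_{(\mathcal F,E)}$ has a central state of color $c$ that carries $\mathcal F$. A stopping outcome ends the play with payoff $p(o)$. A looping outcome returns to the central state through a state of color $p(o)$. (A direct return, also allowed in [9], amounts to color $c$.)

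Let $\mathsf{Even}(e)$ and $\mathsf{Odd}(e)$ be the least even and the least odd integer that are at least $e$. The *size* of $E$ is $\mathsf{Even}(e)-c$ for Player A and $\mathsf{Odd}(e)-c$ for Player B. We write $\mathcal F\in\mathsf{ParO}(n)$ if each player has a positional optimal strategy in $\mathcal G_{(\mathcal F,E)}$ whenever $E$ has size at most $n$ for that player. The *positionally optimizable* game forms are those in $\mathsf{ParO}:=\bigcap_n\mathsf{ParO}(n)$.

Our constructions use probabilistic entries, which we remove with jointly controlled lotteries [4]. Suppose that all probabilities in $\mathcal F$ are multiples of $1/D$. For each entry, choose $f_{ab}:\mathbb Z/D\mathbb Z\to O$ that sends the uniform distribution to $\varrho(a,b)$. Let $\mathcal F^\flat$ be the deterministic game form with rows $(a,i)$, columns $(b,j)$ and entries $f_{ab}(i+j)$.

**Lemma 5 (Proof in Appendix A).** *Replacing $\mathcal F$ by $\mathcal F^\flat$ at a state of a game changes neither the values, nor whether a player has an optimal strategy, nor whether that player has a positional one. In particular, $\mathcal F\in\mathsf{ParO}(n)$ if and only if $\mathcal F^\flat\in\mathsf{ParO}(n)$.*

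## 3 Local tests

In this section we restate Definition 4 without infinite games and their values. The restatement is a variant of Lemma 21 and of the relevant environments of [9]. We prove it directly.

**Definition 6 (Test).** A *test* is a pair of maps $\kappa:O\to\mathbb Z$ and $w:O\to\mathbb R$ such that $w(o)=0$ whenever $\kappa(o)<\max\kappa$. Its *order* is $\max\kappa-\min\kappa$.

The *color* $\kappa(\mu)$ of a distribution $\mu$ is the maximum of $\kappa$ on its support. Player A *wins* $\mu$ if $w(\mu)>0$, or if $w(\mu)=0$ and $\kappa(\mu)$ is even. Otherwise Player B wins $\mu$. A GF-strategy is *winning* if its owner wins the resulting distribution against every action of the opponent. The test is *drawn* if neither player has a winning GF-strategy.

Adding an even integer to $\kappa$, or multiplying $w$ by a positive number, changes no winner. Replacing $(\kappa,w)$ by $(\kappa+1,-w)$ swaps the winners, so the two players have symmetric roles.

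By the minimax theorem, $\langle\mathcal F,w\rangle$ has value $0$ in a drawn test. A test of order $0$ is never drawn: if the value is $0$, any optimal GF-strategy of the player favored by the single color wins.

**Example 7.** Take the hide-or-run game form $\begin{bmatrix}x&y\\y&z\end{bmatrix}$ of [16], with $\kappa=(1,2,2)$ and $w=(0,0,-1)$ on $(x,y,z)$. The top row loses to the left column, and every other GF-strategy of Player A loses to the right column. The left column loses to the bottom row, and every other GF-strategy of Player B loses to the top row. This test is drawn.

**Lemma 8.** *For all $n\ge0$, we have $\mathcal F\in\mathsf{ParO}(n)$ if and only if $\mathcal F$ has no drawn test of order at most $n$.*

*Proof.* Given an environment, let $g(\mu)$ be the expected payoff when outcomes are repeatedly drawn from $\mu$. If $\mu$ gives positive probability to stopping, $g(\mu)$ is the conditional mean of the stopping value. Otherwise it is $1$ or $0$, according as the maximum of $c$ and of the colors in the support is even or odd. By (F3), positional strategies $\sigma$ of Player A and $\tau$ of Player B have values $\min_b g(\varrho(\sigma,b))$ and $\max_a g(\varrho(a,\tau))$.

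Assume $\mathcal F\notin\mathsf{ParO}(n)$. By symmetry, say that Player A has no positional optimal strategy in an environment with $\mathsf{Even}(e)-c\le n$. The value $u$ of the central state is then positive. Set
$$
(\kappa(o),w(o)):=\begin{cases}(\mathsf{Even}(e),\ p(o)-u)&\text{if $o$ is stopping,}\\(\max(c,p(o)),\ 0)&\text{if $o$ is looping.}\end{cases}\tag{1}
$$
This test has order at most $n$. Since $0<u\le1$, Player A wins $\mu$ exactly when $g(\mu)\ge u$. A winning GF-strategy of Player A would thus be optimal, and one of Player B would have value less than $u$. Neither exists, so the test is drawn.

Conversely, assume $\mathcal F\in\mathsf{ParO}(n)$ and take a test of order between $1$ and $n$. We may assume that $h:=\max\kappa$ is even, $\min\kappa\ge0$ and $|w|\le1/2$. Let $E:=\langle\min\kappa,h-1,p\rangle$, where the outcomes of color $h$ stop with value $1/2+w(o)$ and the others loop with color $\kappa(o)$. Player A wins $\mu$ exactly when $g(\mu)\ge1/2$. Both sizes of $E$ are at most $n$, so both players have positional optimal strategies. That of Player A wins the test if the value is at least $1/2$, and that of Player B wins it otherwise. ∎

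**Lemma 9.** *A game form with $k\ge2$ outcomes is in $\mathsf{ParO}$ if and only if it is in $\mathsf{ParO}(k-2)$.*

*Proof.* We turn any test into one of order at most $k-2$ without changing any winner.

Suppose first that it uses $k$ distinct colors, and let $o$ have the largest. All distributions with $o$ in their support have the same winner. Set $w(o):=1$ if this is Player A and $w(o):=-1$ otherwise, and give $o$ the second largest color.

Now the test uses at most $k-1$ colors. Replace their increasing sequence by a non-decreasing one with the same parities and with steps in $\{0,1\}$. We conclude by Lemma 8. ∎

## 4 The main theorem

As in [9], let $\mathsf{IsO}(n)$ and $\mathsf{IsO}$ be the problems of membership in $\mathsf{ParO}(n)$ and $\mathsf{ParO}$. The input is an explicit table with rational probabilities written in binary. Reductions are polynomial-time many-one, and logarithmic-space for P-hardness.

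**Theorem 10.** *Each of the problems $\mathsf{IsO}$ and $\mathsf{IsO}(n)$, for $n\ge1$, is:*

1. *$\forall\mathbb R$-complete;*
2. *coNP-complete on game forms with at most $k$ outcomes, for each fixed $k\ge4$;*
3. *P-complete on game forms with at most three outcomes.*

*The lower bounds hold for deterministic game forms.*

The classes $\mathsf{ParO}(n)$ decrease strictly [9, Proposition 59]. The next theorem strengthens this separation.

**Theorem 11.** *Fix $n\ge1$. For deterministic game forms, it is $\forall\mathbb R$-hard to distinguish those in $\mathsf{ParO}$ from those in $\mathsf{ParO}(n-1)\setminus\mathsf{ParO}(n)$. The least number of outcomes of a game form in the latter set is $n+2$.*

**Remark 12.** Theorem 10 limits the possible characterizations of $\mathsf{ParO}$. Unless NP = coNP, membership has no certificates checkable in polynomial time, even with four outcomes. This excludes, for instance, generating the class by short derivations from efficiently checkable rules. Unless NP = $\exists\mathbb R$, non-membership has no such certificates in general, which excludes a description by efficiently recognizable forbidden patterns.

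## 5 The proof

### 5.1 Big picture of the proof

It is easy to make a game form fail in a chosen environment. The difficulty is to keep it from failing in all the others, since any outcome may loop with any color. We proceed as follows.

1. We start from a matrix $N(t)$ that is affine in real parameters $t$. It is hard to decide whether it has non-negative value for some $t$.
2. We encode its entries as small perturbations of the uniform distribution. These all have full support, hence the same color in every test.
3. We attach a block that behaves like Example 7. It contains the only entry without full support, and it causes a draw only when $N(t)$ has non-negative value.
4. We add constant rows and columns, so that a draw requires order at least $n$.

For $n=1$ this takes three outcomes, plus one per parameter, which explains the thresholds in Table 1. For the upper bounds, we use linear programming duality to certify that a player has no winning GF-strategy.

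### 5.2 Parametric systems

**Definition 13 (System).** A *system* has parameters $t=(t_1,\dots,t_m)\in\mathbb R^m$ and unknowns $\xi_1,\dots,\xi_r\ge0$. It is a finite list of inequalities
$$N_{0j}(t)+\sum_{i=1}^rN_{ij}(t)\,\xi_i\ge0\qquad(j\in J),$$
where the $N_{ij}$ are affine with integer coefficients. The list always includes $2-\xi_i\ge0$ for each $i$. An equation stands for two inequalities. We identify the system with its matrix $N$, whose set of rows is $I:=\{0,\dots,r\}$. We write $\mathsf{Sol}(N)$ for the set of $t$ at which the system is feasible.

We have
$$t\in\mathsf{Sol}(N)\iff\exists\sigma\in\mathcal D(I):\ \sigma^{\mathsf T}N(t)\ge0.\tag{2}$$
From left to right, normalize $(1,\xi_1,\dots,\xi_r)$. From right to left, the inequalities $\sigma_i\le2\sigma_0$ force $\sigma_0>0$, and we take $\xi_i:=\sigma_i/\sigma_0$.

The next lemma puts known hardness results in the form we need. Its three cases come respectively from [1], from [20, 18] and from [13]. We include a proof because we need small coefficients.

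**Lemma 14 (Proof in Appendix B).** *For systems with coefficients of absolute value at most $16$, deciding whether $\mathsf{Sol}(N)\ne\emptyset$ is $\exists\mathbb R$-hard. It is NP-hard for $m=1$ and P-hard for $m=0$.*

### 5.3 The core game form

Fix a system $N$ with $m$ parameters and an integer $n\ge1$. The outcomes are
$$O:=\{x_1,\dots,x_n,\ y_0,\dots,y_m,\ z\}.$$
Let $U$ be uniform on $O$, and let $X_l$ be uniform on $\{x_1,\dots,x_l\}$.

Put $t_0:=1$ and write affine functions as $\ell(t)=\sum_{j=0}^m\ell_jt_j$. Let $L\ge2$ be the least integer that exceeds $\sum_j|\ell_j|$ for every entry $\ell$ of $N$, and let $D:=L|O|$. If $\ell$ is an entry of $N$ or the constant $-1$, then
$$[\ell]:=U+\frac1D\sum_{j=0}^m\ell_j\,(\delta_{y_j}-\delta_z)$$
is a distribution with full support.

**Definition 15 (Core game form).** The game form $\mathcal C_{N,n}$ is the following.

| | $b_0$ | $b_1$ | $b_2$ | $j\in J$ |
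|---|---|---|---|---|
| $i\in I$ | $X_n$ | $U$ | $U$ | $[N_{ij}]$ |
| $a_*$ | $U$ | $[-1]$ | $U$ | $U$ |

For $w:O\to\mathbb R$ with $w(y_0)\ne w(z)$, define $t(w)\in\mathbb R^m$ by
$$t(w)_j:=\frac{w(y_j)-w(z)}{w(y_0)-w(z)}.$$
Then
$$w([\ell])=w(U)+\frac{w(y_0)-w(z)}{D}\,\ell(t(w)).\tag{3}$$
We call $w$ *critical* if
$$w(X_n)=w(U)=0,\qquad w(y_0)>w(z),\qquad t(w)\in\mathsf{Sol}(N).$$

**Definition 16 (Spreading GF-strategy).** An optimal GF-strategy in $\langle\mathcal F,w\rangle$ is *spreading* if every action of the opponent that yields exactly the value against it also yields a distribution with full support.

**Lemma 17.** *Assume that $\langle\mathcal C_{N,n},w\rangle$ has value $0$. Then Player B has a spreading GF-strategy. If Player A has none, then $w$ is critical.*

*Proof.* A mixture of entries either has full support or equals $X_n$. So if $w(X_n)\ne0$, all optimal GF-strategies are spreading. Assume $w(X_n)=0$, and let $d:=w(U)$. Column $b_2$ shows that $d\ge0$.

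Every optimal GF-strategy of Player B other than the pure column $b_0$ is spreading. If $d=0$, then $b_2$ is optimal. If $d>0$, row $a_*$ shows that $b_0$ is not optimal. In both cases he has a spreading GF-strategy.

Suppose that Player A has none. Then no optimal GF-strategy gives positive probability to $a_*$. Let $\sigma\in\mathcal D(I)$ be optimal. Row $a_*$ yields $d$ in every column except $b_1$, and $\sigma$ yields $d$ in column $b_1$. If $d$ were positive, $(1-\varepsilon)\sigma+\varepsilon\delta_{a_*}$ would thus be optimal for small $\varepsilon>0$. Hence $d=0$.

Since $a_*$ itself is not optimal, $w([-1])<0$, that is, $w(y_0)>w(z)$. Finally, $\sigma$ yields at least $0$ in every column of $J$. By (3), $\sigma^{\mathsf T}N(t(w))\ge0$, and (2) gives $t(w)\in\mathsf{Sol}(N)$. ∎

### 5.4 Forcing many colors

The idea of forcing an increasing chain of colors with extra rows and columns comes from the hierarchy example of [9].

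**Definition 18 (The game form $\mathcal F_{N,n}$).** Start from $\mathcal C_{N,n}$. For each $1\le l<n$ with $n-l$ even, add a row whose entries are all $X_l$. Then, for each $1\le l<n$ with $n-l$ odd, add a column whose entries are all $X_l$, including in the new rows. In particular, $\mathcal F_{N,1}=\mathcal C_{N,1}$.

**Proposition 19.**

1. *If $(\kappa,w)$ is a drawn test of $\mathcal F_{N,n}$, then $w$ is critical and the order is at least $n$.*
2. *If $\mathsf{Sol}(N)\ne\emptyset$, then $\mathcal F_{N,n}$ has a drawn test of order $n$ whose largest color is even.*

*Hence $\mathcal F_{N,n}\in\mathsf{ParO}$ if $\mathsf{Sol}(N)=\emptyset$, and $\mathcal F_{N,n}\in\mathsf{ParO}(n-1)\setminus\mathsf{ParO}(n)$ otherwise.*

*Proof.* (1) No new column is winning, so Player A wins $X_l$ when $n-l$ is odd. No new row is winning either, so Player B wins $X_l$ when $l<n$ and $n-l$ is even. A winning GF-strategy of the core would therefore win in $\mathcal F_{N,n}$. So the test is drawn in the core, and $\langle\mathcal C_{N,n},w\rangle$ has value $0$.

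Let $h:=\max\kappa$. A spreading GF-strategy of the player favored by $h$ would win in the core. By Lemma 17, $h$ is even and $w$ is critical.

The color $\kappa(X_n)$ is odd. Otherwise all entries of the core would have even colors, and any optimal GF-strategy of Player A would win there. Thus all the $x_l$ have colors below $h$, and $w$ vanishes on them. The winner of each $X_l$ is then given by its color, so the parities of $\kappa(X_1)\le\dots\le\kappa(X_n)$ alternate. We get $\kappa(X_1)<\dots<\kappa(X_n)<h$, and the order is at least $n$.

(2) Take $t\in\mathsf{Sol}(N)$ and $\sigma$ as in (2). Let $u:=(t_0+\dots+t_m)/(m+2)$ and
$$w(x_l):=0,\qquad w(y_j):=t_j-u,\qquad w(z):=-u.\tag{4}$$
Then $w(U)=0$ and $w([\ell])=\ell(t)/D$. Choose an even $h$. Give color $h-1-(n-l)$ to $x_l$, and color $h$ to the other outcomes. This test has order $n$, and $\kappa(X_l)$ is odd exactly when $n-l$ is even.

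Consider a GF-strategy of Player A. If it uses $a_*$, it has negative expectation against $b_1$. If not, against $b_0$ it yields a mixture of distributions $X_l$ with $n-l$ even, which has expectation $0$ and an odd color. So it is not winning.

Consider a GF-strategy $\tau$ of Player B. Suppose that it uses a core column other than $b_0$. Since $\sigma$ has non-negative expectation against every column, some $i\in I$ has $w(\varrho(i,\tau))\ge0$. This distribution has full support, so Player A wins it. Suppose instead that $\tau$ uses only $b_0$ and new columns. Then $\varrho(a_*,\tau)$ is a mixture of $U$ and of distributions $X_l$ with $n-l$ odd, which has expectation $0$ and an even color. So $\tau$ is not winning.

The last claim follows from Lemma 8. ∎

*Proof of Theorem 11 and of the lower bounds in Theorem 10.* Fix $n$. For the systems of Lemma 14, the probabilities in $\mathcal F_{N,n}$ have the polynomially bounded common denominator $D\cdot n!$. So $\mathcal F_{N,n}^\flat$ can be written in logarithmic space. Lemma 5 and Proposition 19 give the hardness claim of Theorem 11.

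The game form $\mathcal F^\flat_{N,1}$ has $m+3$ outcomes. It is in $\mathsf{ParO}$ if $\mathsf{Sol}(N)=\emptyset$, and outside $\mathsf{ParO}(1)$ otherwise. The three cases of Lemma 14 therefore give the three lower bounds of Theorem 10.

Finally, a feasible system with $m=0$ gives a member of $\mathsf{ParO}(n-1)\setminus\mathsf{ParO}(n)$ with $n+2$ outcomes. Lemma 9 excludes fewer. ∎

### 5.5 Certifying a draw

Fix any game form and a test. Let $M_{ab}:=w(\varrho(a,b))$ and $\kappa_{ab}:=\kappa(\varrho(a,b))$. We discard, one at a time, rows that no winning GF-strategy can use. This combines linear programming duality with the kind of elimination of actions used in qualitative concurrent games [12, 10].

**Definition 20 (Refutation).** Let $S$ be a set of rows and $a\in S$. A vector $\eta\ge0$ indexed by the columns *eliminates $a$ from $S$* if $(M\eta)_{a'}\le0$ for all $a'\in S$ and one of the following holds:

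- (E1) $(M\eta)_a<0$;
- (E2) for some column $b$ with $\eta_b>0$, the color $\kappa_{ab}$ is odd and equals $\max_{a'\in S}\kappa_{a'b}$.

A *refutation for Player A* is an enumeration $a_1,\dots,a_s$ of all rows together with vectors $\eta^1,\dots,\eta^s$, where $\eta^i$ eliminates $a_i$ from $\{a_i,\dots,a_s\}$. Refutations for Player B are defined symmetrically.

**Lemma 21 (Proof in Appendix C.1).** *The following are equivalent:*

1. *Player A has no winning GF-strategy;*
2. *from every non-empty set of rows, some row can be eliminated;*
3. *there is a refutation for Player A.*

*Moreover, one can then take $\eta^i=Y^i(w)$, where $Y^i$ is a vector of polynomials in $w$ such that every coordinate of $Y^i$ and of $MY^i$ is, as a polynomial, zero or plus or minus a minor of $M$. The empty minor is $1$. The symmetric statement holds for Player B.*

**Lemma 22 (Proof in Appendix C.2).** *Given a rational game form with three outcomes and a non-constant $\kappa$, one can decide in polynomial time whether some test $(\kappa,w)$ is drawn.*

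*Proof of the upper bounds in Theorem 10.* Let the game form have $k\ge3$ outcomes, since smaller ones are in $\mathsf{ParO}$. By Lemmas 8 and 9, it is a negative instance exactly when it has a drawn test of order at most $k-2$, or at most $\min(n,k-2)$ in the case of $\mathsf{IsO}(n)$. We may take the colors in $\{0,\dots,k-1\}$. By Lemma 21, a test is drawn exactly when there is a refutation for each player.

(1) Guess $\kappa$, the two enumerations, and at each step the condition (E1) or (E2) with its column. What remains is a system of polynomially many inequalities of degree at most two in $w$ and the vectors $\eta^i$. The guesses can be encoded by variables in $\{0,1\}$. So the complement problem is in $\exists\mathbb R$.

(2) For fixed $k$, a minor of $M$ is a polynomial in $k$ variables whose degree and coefficient lengths are polynomially bounded. We can thus also guess the vectors $Y^i$, written out in full. What remains is an existential sentence in the $k$ variables $w(o)$. With a fixed number of variables, such sentences are decidable in time polynomial in their length and degree [21]. So the complement problem is in NP.

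(3) Apply Lemma 22 to each of the constantly many maps $\kappa$ of order $1$. ∎

In our terms, a game form is *reach-maximizable* [7] if Player A has a positional optimal strategy in all environments $\langle1,1,p\rangle$, where looping forever loses.

**Corollary 23.** *Theorem 10 also holds for deciding whether a game form is reach-maximizable.*

*Proof.* Player B always has a positional optimal strategy in these environments [7, Theorem 12]. The proof of Lemma 8 therefore shows that a game form is reach-maximizable exactly when it has no drawn test whose set of colors is $\{1,2\}$. The upper bounds treat each $\kappa$ separately, so they apply. For the lower bounds, take $n=1$ and $h=2$ in Proposition 19. ∎

## 6 Rational games

We now ask whether the real numbers in Definition 4 are needed. Already with four outcomes, no field that misses a real algebraic number is enough.

**Proposition 24.** *For every real algebraic number $\theta$, there is a deterministic game form with four outcomes that is not in $\mathsf{ParO}(1)$, although both players have positional optimal strategies in every environment whose stopping values lie in a subfield of $\mathbb R$ not containing $\theta$.*

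*Proof.* After subtracting an integer, $\theta\in[0,1]$. Let $\sum_ic_it^i$ be an integer multiple of its minimal polynomial with integer coefficients. Consider the system $\xi_1=t$, $\xi_{i+1}=t\xi_i$, $c_0+\sum_{i\ge1}c_i\xi_i=0$, with rational bounds on $t$ that isolate $\theta$. Then $\mathsf{Sol}(N)=\{\theta\}$, so $\mathcal F_{N,1}\notin\mathsf{ParO}(1)$.

Suppose that some player has no positional optimal strategy in an environment. The test (1), or its analogue for Player B, is then drawn, so its map $w$ is critical. Since $w\ne0$ and $w(U)=0$, the number $u$ in (1) is the average of $p$ over the stopping outcomes. Hence $\theta=t(w)$ lies in the field generated by the stopping values. We conclude by Lemma 5. ∎

**Definition 25 (Rational game).** A *rational game built on* $\{\mathcal F,\mathcal H\}$ is a parity game in which every state either is turn-based with rational probabilities, or carries $\mathcal F$ or $\mathcal H$ with its outcomes mapped arbitrarily to states.

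Rational stopping values can be simulated by lotteries over a winning sink $\top$ and a losing sink $\bot$. Rational environments thus give rational games with one concurrent state. Here is the formal version of Theorem 2.

**Theorem 26.** *For every $m\ge1$, there are deterministic game forms $\mathcal F$ and $\mathcal H$ such that:*

1. *in every rational game built on $\{\mathcal F,\mathcal H\}$ with at most $m$ concurrent states, both players have positional optimal strategies;*
2. *in some rational reachability game built on $\{\mathcal F,\mathcal H\}$ with $m+1$ concurrent states, Player A has no optimal strategy.*

The game form $\mathcal F$ will fail only when it sees $m+1$ numbers that are linearly independent over $\mathbb Q$, and a game with $m$ concurrent states cannot supply them. As $\mathcal F\notin\mathsf{ParO}$, the transfer theorem of [9] does not apply. We use the following lemma instead.

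**Lemma 27 (Proof in Appendix D).** *Consider a parity game. Assume that, at each concurrent state, both players have spreading GF-strategies in the matrix game of (F1). Then both players have positional optimal strategies.*

*Proof of Theorem 26.* By Lemma 5, it is enough to give game forms with rational probabilities.

**The game forms.** For $1\le j\le m$, let $n_j:=6m+j$, and let $\theta_j\in(0,1)$ be the unique non-negative root of
$$(n_j+2)\,t^2+(n_j-2)\,t-1=0.\tag{5}$$
The discriminant $n_j^2+12$ lies strictly between $n_j^2$ and $(n_j+1)^2$. For $i\ne j$, the product
$$(n_i^2+12)(n_j^2+12)=(n_in_j+12)^2+12(n_i-n_j)^2$$
lies strictly between $(n_in_j+12)^2$ and $(n_in_j+13)^2$. So the discriminants have distinct square-free parts, all different from $1$. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ [5]. Hence so are $\theta_0:=1,\theta_1,\dots,\theta_m$.

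Let $N$ be the system made of the equations $\xi_j=t_j$ and $(n_j+2)t_j\xi_j+(n_j-2)\xi_j=1$. Then $\mathsf{Sol}(N)=\{\theta\}$, where $\theta:=(\theta_1,\dots,\theta_m)$. We take $\mathcal F:=\mathcal C_{N,1}$.

The game form $\mathcal H$ has three outcomes and two actions per player. With probability $1/2$ it draws a uniform outcome, and otherwise it follows the table $\begin{bmatrix}o_1&o_3\\o_3&o_2\end{bmatrix}$. Its entries have full support, so all its optimal GF-strategies are spreading.

**Item 1.** Let $v$ be the value vector and let $q_1,\dots,q_s$ be the concurrent states, with $s\le m$. Make these states stopping by (F2), and fix deterministic positional optimal strategies by (F3). The resulting Markov chain has rational probabilities. So every value is a rational convex combination of $0,1,v(q_1),\dots,v(q_s)$.

Suppose that some player has no spreading GF-strategy at some concurrent state, say $q_1$. This state carries $\mathcal F$. Write $v(o)$ for the value of the state to which the outcome $o$ leads from $q_1$. By (F1) and Lemma 17, the map $w(o):=v(o)-v(q_1)$ is critical. In particular, $v(q_1)$ is the average of $v(y_0),\dots,v(y_m),v(z)$.

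Averaging the convex combinations of these $m+2$ values expresses $v(q_1)$ as a rational convex combination of $0,1,v(q_1),\dots,v(q_s)$. The coefficient of $v(q_1)$ in it is less than $1$, since otherwise $v(y_0)=v(z)=v(q_1)$. Hence all values lie in the $\mathbb Q$-span of $1,v(q_2),\dots,v(q_s)$, which has dimension at most $m$. But this span contains the $m+1$ linearly independent numbers
$$v(y_j)-v(z)=\theta_j\,\bigl(v(y_0)-v(z)\bigr)\qquad(0\le j\le m).$$
This is a contradiction, so Lemma 27 applies.

**Item 2.** The states are $q$, $q_1,\dots,q_m$, $r_1,\dots,r_m$ and the sinks $\top,\bot$. The target $\top$ has color $2$, and all other states have color $1$.

- State $q_j$ carries $\mathcal H$, with $o_1,o_2,o_3$ leading to $r_j,\top,\bot$ respectively.
- State $r_j$ moves to $q_j$ with probability $6/(n_j+3)$, and to $\bot$ otherwise.
- State $q$ carries $\mathcal F$. The outcomes $x_1,y_0,z$ lead to $q,\top,\bot$ respectively, and $y_j$ leads to $r_j$ for $j\ge1$.

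Let $a:=v(r_j)$. By (F1),
$$\frac{n_j+3}{6}\,a=v(q_j)=\frac{a+1}{6}+\frac{a}{2(a+1)}.$$
This is equation (5), so $v(r_j)=\theta_j$. Take $u$ and $w$ as in (4) for $t=\theta$, and $\sigma$ as in (2). Each outcome $o\ne x_1$ leaves $q$ for good and leads to a state of value $u+w(o)$.

Let Player A play $(1-\varepsilon)\sigma+\varepsilon\delta_{a_*}$ at $q$. Against every column, the play leaves $q$ with positive probability. Against every column but $b_1$, the expectation of $w$ is non-negative. Against $b_1$ it is $-\varepsilon/D$, and the play leaves with probability at least $1/2$. So $q$ is left almost surely, for a state of expected value at least $u-2\varepsilon$. Hence $v(q)\ge u$.

Now fix any strategy of Player A from $q$. If it never uses $a_*$, Player B keeps the play in $q$ with $b_0$, and the payoff is $0<u$. Otherwise, consider the first round in which it gives $a_*$ a probability $\pi>0$. Player B plays $b_0$ before that round, $b_1$ in it, and $b_2$ afterwards. The play leaves $q$ almost surely, for a state of expected value $u-\pi/D$. By continuing almost optimally, he keeps the payoff below $u$. So the strategy is not optimal. ∎

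## Appendix A. Proof of Lemma 5

Suppose that one player draws the second component of the action uniformly and independently of the first. Then $i+j$ is uniform and independent of $(a,b)$, whatever the opponent does. So the outcome has distribution $\varrho(\sigma,\tau)$, where $\sigma$ and $\tau$ are the marginals on the first components.

Strategies observe only states. Hence extending a strategy of the original game by uniform second components preserves its guarantee. Conversely, projecting a strategy of the new game on first components gives a guarantee at least as good, because the opponent could have used uniform second components. Both operations preserve positionality. ∎

## Appendix B. Proof of Lemma 14

**Any number of parameters.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ have a common solution in $[1/2,2]^r$ [1]. Add parameters with $t_i=\xi_i$, require $2\xi_i\ge1$, and write each product $\xi_i\xi_j$ as $t_i\xi_j$.

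**No parameter.** We reduce from circuit value. Take one unknown in $[0,1]$ per gate, and fix the inputs. Encode a negation by $\xi_l=1-\xi_i$. Encode a conjunction by $\xi_l\le\xi_i$, $\xi_l\le\xi_j$ and $\xi_l\ge\xi_i+\xi_j-1$. These constraints force the true value of each gate. Finally, require the output to be $1$.

**One parameter.** Take a 3-CNF formula on $r$ variables. We use unknowns $\beta_i,\gamma_i$ for $1\le i\le r$ and $\zeta_i,\pi_i$ for $0\le i\le r$, all constrained to $[0,1]$. For each clause, we require that its literals, read as $\beta_i$ or $1-\beta_i$, sum to at least $1$. We also require
$$\zeta_0=t,\qquad\pi_0=(1-t)\zeta_0,\qquad\zeta_r=\pi_r=0,$$
and, for $1\le i\le r$,
$$4\zeta_{i-1}=3\beta_i+\zeta_i,\qquad16\pi_{i-1}=\pi_i+3\gamma_i,\qquad\gamma_i\le\beta_i+\zeta_i,\qquad\gamma_i\le2-\beta_i-\zeta_i.$$
Let $\varphi(s):=s(1-s)$ and $\psi_i:=\beta_i+\zeta_i-2\beta_i\zeta_i$. Expanding the first recurrence gives
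$$16\varphi(\zeta_{i-1})=9\varphi(\beta_i)+\varphi(\zeta_i)+3\psi_i.\tag{6}$$
The two upper bounds on $\gamma_i$ together say that
$$\gamma_i\le\psi_i+2\min\bigl(\beta_i\zeta_i,\ (1-\beta_i)(1-\zeta_i)\bigr).\tag{7}$$

Given a satisfying assignment $\beta\in\{0,1\}^r$, define the $\zeta_i$ by the recurrence. Set $t:=\zeta_0$, $\gamma_i:=\psi_i$ and $\pi_i:=\varphi(\zeta_i)$. All these numbers are in $[0,1]$, and by (6) and (7) they solve the system.

Conversely, take a solution. Either $\zeta_i\le1-\beta_i$ or $1-\zeta_i\le\beta_i$, so (7) gives $\gamma_i\le\psi_i+2\varphi(\beta_i)$. Let $\Delta_i:=\varphi(\zeta_i)-\pi_i$. By (6),
$$16\Delta_{i-1}\ge\Delta_i+3\varphi(\beta_i).$$
Since $\Delta_0=\Delta_r=0$, we get $\sum_i16^{-i}\varphi(\beta_i)\le0$. So every $\beta_i$ is $0$ or $1$, and $\beta$ satisfies the formula. ∎

## Appendix C. Proofs from Subsection 5.5

### C.1 Proof of Lemma 21

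(1 ⇒ 2) Let $M_S$ be the submatrix with rows in $S$. Tucker's theorem on dual systems [22] provides vectors $\sigma\ge0$ and $\eta\ge0$ such that, coordinatewise,
$$M_S^{\mathsf T}\sigma\ge0,\qquad M_S\eta\le0,\qquad\sigma-M_S\eta>0,\qquad\eta+M_S^{\mathsf T}\sigma>0.$$
If $(M\eta)_a<0$ for some $a\in S$, then (E1) holds. Otherwise $\sigma$ has support exactly $S$, and we normalize it to a GF-strategy. It is not winning, so some column $b$ has $(M_S^{\mathsf T}\sigma)_b=0$ and $\max_{a\in S}\kappa_{ab}$ odd. Then $\eta_b>0$, and (E2) holds for a row attaining this maximum.

(2 ⇒ 3) Eliminate the rows one after the other.

(3 ⇒ 1) Suppose that $\sigma$ is winning, and let $a_i$ be the first row of the enumeration in its support. We have $\sigma^{\mathsf T}M\ge0$ and $\eta^i\ge0$, while $M\eta^i\le0$ on the support of $\sigma$. Hence $\sigma^{\mathsf T}M\eta^i=0$. This excludes (E1), and it forces $(\sigma^{\mathsf T}M)_b=0$ for the column $b$ of (E2). But $\varrho(\sigma,b)$ has the odd color $\kappa_{a_ib}$, so Player B wins it, a contradiction.

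For the last claim, fix a step of a refutation, with its set $S$ and its condition (E1) or (E2). The requirement on $\eta$ is that a given linear form be positive at a point of the pointed cone $\{\eta\ge0:M_S\eta\le0\}$. It is therefore met on an extreme ray.

Let $s'$ be the number of columns, and stack the identity matrix on top of $M$. The ray spans the kernel of $s'-1$ linearly independent rows of this stacked matrix. So it is generated by their vector of cofactors, with a suitable sign. Let $Y$ be this vector, seen as a function of $w$. The coordinates of $Y$ and of $MY$ are zero or, up to sign, minors of the stacked matrix. Each such minor is zero or, up to sign, a minor of $M$. ∎

### C.2 Proof of Lemma 22

We use two published algorithms.

- Linear programs over a real number field can be solved in time polynomial in the input length and the degree of the field [2].
- The minimal polynomial of an algebraic number of degree at most $d$ and height at most $H$ can be computed in time polynomial in $d$ and $\log H$, from an approximation with polynomially many bits [15].

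By Lemma 21, greedy elimination decides whether a given player has a winning GF-strategy in a given test. It solves polynomially many linear programs, since the strict inequalities can be scaled to $(M\eta)_a\le-1$ or $\eta_b\ge1$. So this takes polynomial time when $w$ lies in an explicitly given number field of polynomial degree.

At most two outcomes have the largest color. Up to positive scaling and exchanging these two outcomes, either $w$ takes its values in $\{-1,0,1\}$, or $w=(1-\lambda,-\lambda,0)$ for some $\lambda\in\mathbb R$. The tests of the first kind are checked directly.

For the second kind, let $Z_{\mathsf A}$ and $Z_{\mathsf B}$ be the sets of $\lambda$ at which Player A, respectively Player B, has a winning GF-strategy. The colors are fixed and $w$ is non-increasing in $\lambda$. So $Z_{\mathsf A}$ is downward closed and $Z_{\mathsf B}$ is upward closed. Let $\alpha:=\sup Z_{\mathsf A}$ and $\beta:=\inf Z_{\mathsf B}$, taken in $[-\infty,\infty]$. Some test is drawn exactly when $\alpha<\beta$, or when $\alpha=\beta$ is finite and belongs to neither set.

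The minors of $M$ are polynomials in $\lambda$ whose degrees and coefficient lengths are polynomially bounded. Consider an interval containing no root of a non-zero minor. All minors have constant signs on it. By the last claim of Lemma 21, a refutation at one of its points therefore gives a refutation at all its points. Hence each of $\alpha$ and $\beta$ is infinite or a root of a non-zero minor.

By Cauchy's bound, these roots lie in $(-2^P,2^P)$ for a computable, polynomially bounded $P$. Queries at $\pm2^P$ detect infinite endpoints. Bisection approximates a finite endpoint to polynomially many bits, and [15] then recovers its minimal polynomial. We can now compare $\alpha$ and $\beta$ exactly. If they are equal and finite, we decide the test at $\lambda=\alpha$ over $\mathbb Q(\alpha)$. ∎

## Appendix D. Proof of Lemma 27

By symmetry, we treat Player A. Let $v$ be the value vector of the game $\mathcal G$, and let $\sigma_q,\tau_q$ be spreading GF-strategies at each concurrent state $q$. Fixing the $\sigma_q$ gives a turn-based game $\mathcal G'$, with value vector $v'\le v$. By (F3), it is enough to show that $v'=v$.

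Suppose that $\Delta:=\max(v-v')>0$. Among the states where $v-v'=\Delta$, let $Z$ be the set of those where $v$ is largest, and let $u$ be this value. Then $u>0$, and $v'=u-\Delta<1$ on $Z$. For every distribution $\mu$ on states,
$$v(\mu)\ge u\ \text{ and }\ v'(\mu)\le u-\Delta\quad\Longrightarrow\quad\mu\text{ is supported in }Z.\tag{8}$$
Indeed, the two inequalities force $v-v'=\Delta$ on the support, and the first then forces $v=u$ there.

Let $s_{\mathsf B}$ be a deterministic positional optimal strategy of Player B in $\mathcal G'$. Its moves preserve $v'$ in expectation. We apply (8) and (F1) at each state $q\in Z$.

- If $q$ is a turn-based state of Player B, the move of $s_{\mathsf B}$ stays in $Z$.
- If $q$ is concurrent, the pair $(\sigma_q,s_{\mathsf B}(q))$ stays in $Z$, so it yields exactly $u$. As $\sigma_q$ is spreading, all outcomes of $q$ then have positive probability. In particular, they all lead to $Z$.
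- If $q$ is a turn-based state of Player A, each action either stays in $Z$ or has $v$-expectation less than $u$.

Now make the states outside $Z$ stopping in $\mathcal G$, as in (F2). Let Player B play $\tau_q$ at concurrent states and $s_{\mathsf B}$ at his turn-based states. By (F3), Player A has a deterministic positional best reply. Consider the resulting Markov chain. At each state from which it can leave $Z$, the mean stopping value conditioned on leaving at that step is less than $u$.

Let $C\subseteq Z$ be a bottom strongly connected component of this chain. At a concurrent state $q\in C$, all outcomes have value $u$. As $\tau_q$ is spreading, they all have positive probability. So $C$ is also a bottom component in $\mathcal G'$, under $s_{\mathsf B}$ and the same turn-based choices of Player A. Since $s_{\mathsf B}$ is optimal and $v'<1$ on $C$, the largest color in $C$ is odd.

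The expected payoff from a state of $Z$ is thus a convex combination of $0$ and of finitely many numbers less than $u$. So Player B guarantees less than $u$ there, which contradicts (F2). ∎
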